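# When Unlabeled Data Hurt the Cluster Index: The Exact Detection Rate of Significance Analysis with Imputed Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The SigPal test of Lu and Qiao (2015) completes a partially labeled sample by constrained clustering, and rejects a single Gaussian distribution when the cluster index is small. We ask whether this is better than discarding the unlabeled observations. Consider $n$ observations from two balanced Gaussian classes with means $\pm\mu$ and covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, with the labeled proportion $\theta$ bounded away from zero. When the covariance is known, we show that the index detects every $\mu$ with $\|\mu\|\ge\rho$ if and only if

$$\rho^2\gg \frac{(\sum_j\lambda_j^2)^{1/2}}{n}+(1-\theta)\frac{\lambda_1-\lambda_d}{\sqrt n}.$$

This holds for every dimension and every covariance matrix. The labeled observations alone achieve the first term. Imputing the missing labels therefore never improves the rate, and can worsen it by a factor of $\sqrt n$. No calibration based on the sample covariance matrix removes the loss. The main tool is a reverse Poincaré inequality for the maximum of a Wishart quadratic form over an arbitrary subset of a spherical cap.

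## 1 Introduction

Before two classes are used to train a classifier, one would like evidence that they differ. When every label is observed, tests based on the Euclidean distance between the class means apply even to high-dimensional, low-sample size (HDLSS) data (Dempster, 1958; Bai and Saranadasa, 1996; Chen and Qin, 2010). When no label is observed, SigClust (Liu et al., 2008; Huang et al., 2015) compares the 2-means cluster index with its distribution under a single Gaussian. For partially labeled data, Lu and Qiao (2015) proposed SigPal, which computes the index after imputing the missing labels.

SigPal was designed to avoid two wasteful options: dropping the labels, and dropping the unlabeled observations. Lu and Qiao give evidence that it improves on the first. To our knowledge, the comparison with the second has not been made. We make it by finding the exact detection rate of the index.

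A heuristic shows what to expect. Suppose that one eigenvalue $\lambda_1$ dominates and that $n_u$ observations are unlabeled. Clustering splits these observations along the first principal component, whatever their classes are. The between-cluster sum of squares is then roughly $\lambda_1(\omega+\text{noise})^2$, where $\omega$ has order $n_u/\sqrt n$ and the noise has order one. Thus the imputed labels multiply the noise by $\omega$. A class difference in another direction receives no such amplification. The difficulty is to make this precise for a general spectrum, where the clustering criterion has many competing optima and no tractable limit.

Unlabeled data are known to harm classification under a misspecified model (Cozman et al., 2003), whereas our model is correctly specified. Their value for Gaussian classification is studied by Ţifrea et al. (2023) and Azar and Nadler (2024). Lee et al. (2026) use additional covariates to improve a kernel two-sample test. None of these works concerns the cluster index.

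Section 2 reviews the two index-based tests and their existing theory. Section 3 sets up the problem, Section 4 states the results, and Section 5 gives examples. Section 6 concludes. All proofs are in the appendix.

## 2 SigClust Test and SigPal Test

### 2.1 SigClust

The cluster index (CI) of a split into two groups is the within-group sum of squares divided by the total sum of squares. SigClust minimizes it over all splits. The critical value is simulated from a Gaussian distribution with estimated eigenvalues.

The closest earlier analysis of power is that of Chakravarti et al. (2019). In fixed dimension and without labels, they showed that SigClust can have low power when a direction orthogonal to the mean difference has large variance. That phenomenon is the starting point of the heuristic above.

### 2.2 SigPal

SigPal keeps the observed labels and assigns the rest by a semi-supervised method. The best version in the simulations of Lu and Qiao uses constrained 2-means (Wagstaff et al., 2001). We study the quantity that this algorithm seeks, namely the smallest CI among splits that agree with the observed labels.

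The only power result for SigPal that we know is Theorem 2 of Lu and Qiao. It shows that the $p$-value tends to zero as $d\to\infty$ with $n$ fixed, in a regime where $\|\mu\|^2\gg\operatorname{tr}\Sigma$.

## 3 Index Tests for Partially Labeled Data

### 3.1 Background and Hypotheses

Let $x_i\sim N(\nu+y_i\mu,\Sigma)$, $i\le n$, be the independent rows of an $n\times d$ matrix $X$. The labels $y_i\in\{-1,1\}$ are fixed. The first $n_l$ are observed and the other $n_u$ are not. The two classes are equally represented in each portion. We test

$$H_0:\mu=0\qquad\text{against}\qquad H_1:\mu\in\mathcal M .$$

The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d>0$, and $\mu_j$ denotes a coordinate of $\mu$ in the eigenbasis. Put

$$\|\Sigma\|_F=\Big(\sum_j\lambda_j^2\Big)^{1/2},\qquad \theta=\frac{n_l}{n},\qquad \kappa=\frac{n_u}{\sqrt n}.$$

Limits are taken as $n\to\infty$. The parameters $d,\Sigma,\mathcal M,\theta$ may depend on $n$ arbitrarily, subject to $\theta\ge\theta_0$ for a fixed $\theta_0>0$.

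An admissible split is a vector $s\in\{-1,1\}^n$ with $s_i=y_i$ for $i\le n_l$. Let $\mathcal U$ be the set of the corresponding unit contrasts $(s-\bar s\mathbf 1)/\sqrt{n(1-\bar s^2)}$, and let $W=\sum_i(x_i-\bar x)(x_i-\bar x)'$. The minimized index is

$$CI=1-\frac{B}{\operatorname{tr}W},\qquad B=B(X)=\max_{u\in\mathcal U}\|X'u\|^2 .$$

### 3.2 Calibration

An *index test* rejects when $CI<q$, that is, when $B>Q$ for $Q=(1-q)\operatorname{tr}W$. We distinguish three kinds.

- In an **oracle** test, $Q$ is a nondecreasing function of $\operatorname{tr}W$, chosen with knowledge of $\Sigma$. This includes constant $q$ and constant $Q$.
- In a **covariance-based** test, $Q$ is any function of $W$.
- In a **label-blind** test, $Q$ is any symmetric function of $x_1,\dots,x_n$. This includes the calibration of SigPal by thresholded eigenvalues and a robust estimate of the noise level.

The last two kinds may also use independent simulation. The type-I error of a covariance-based test is its largest rejection probability over all Gaussian null distributions. For the other kinds it is computed at the true $\Sigma$ only. A sequence of tests is *consistent against* $\mathcal M$ if its type-I error and its largest type-II error on $\mathcal M$ both tend to zero.

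The rotation principle (Langsrud, 2005) gives a covariance-based test whose size is at most $\alpha$ for every $n$, $d$ and $\Sigma$.

**Algorithm 1.**

1. **Initialization:** compute $B(X)$.
2. **Rotation:** let $Q$ be the $(1-\alpha)$-quantile of $B(OX)$ given $X$, where $O$ is uniform among the orthogonal $n\times n$ matrices with $O\mathbf 1=\mathbf 1$.
3. **Testing:** reject if $B(X)>Q$.

## 4 Theoretical Property

We first determine the size of the null fluctuations. The labels enter only through the fact that all admissible contrasts lie in a spherical cap.

**Theorem 1.** *Let $\mathcal U$ be any finite set of unit vectors in $\mathbb R^n$. Suppose that some unit vector $\ell$ satisfies $\ell'u\ge\gamma>0$ for all $u\in\mathcal U$. Let $\omega=\mathbb E\max_{u\in\mathcal U}g'u$ with $g\sim N(0,I_n)$. If $X$ has independent $N(0,\Sigma)$ rows, then*

$$\operatorname{Var}\Big(\max_{u\in\mathcal U}\|X'u\|^2\Big)\asymp\|\Sigma\|_F^2+\omega^2\lambda_1^2,$$

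*with constants depending only on $\gamma$. In particular, under $H_0$,*

$$\operatorname{Var}B\asymp\|\Sigma\|_F^2+\kappa^2\lambda_1^2,$$

*with constants depending only on $\theta_0$.*

The upper bound follows from the Gaussian Poincaré inequality. The content of the theorem is the lower bound, which rules out superconcentration in the sense of Chatterjee (2014). The cap is needed. Over the whole sphere, with $\Sigma=I$ and $d=n$, the maximum has fluctuations of order $n^{1/3}$ rather than $n^{1/2}$ (Johnstone, 2001).

An external field has a similar effect on mixed even $p$-spin glasses, where the ground state fluctuations were obtained from the Parisi formula (Chen et al., 2018). Our proof needs no formula for the mean. It projects onto low-degree polynomials, a classical device for bounding variances from below (Wehr and Aizenman, 1990). The new step is to show that this projection is large for every $\mathcal U$ and every spectrum.

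Next we describe the alternatives that the index misses. Define

$$D(\mu)=n\sum_{j=1}^d\frac{\mu_j^2}{\lambda_1+\kappa(\lambda_1-\lambda_j)} .$$

**Theorem 2.** *Assume $\kappa\lambda_1/\|\Sigma\|_F\to\infty$. If $D(\mu)=O(1)$, then:*

*(a) no oracle test is consistent against $\{\mu\}$;*

*(b) no covariance-based test is consistent against $\{\tau\mu:1/2\le\tau\le2\}$;*

*(c) if also $n\sum_j\mu_j^4/\lambda_j^2\le1/4$, no label-blind test is consistent against $\{(\pm\mu_1,\dots,\pm\mu_d)'\}$.*

*Conversely, if $\lambda_2<\lambda_1/2$ and $D(\mu)\to\infty$, then some oracle test is consistent against $\{\mu\}$.*

So in a model with one spike, $D(\mu)$ decides detectability for each individual $\mu$. Our main result gives the worst-case rate with no assumption on the spectrum.

**Theorem 3.** *Let $\mathcal M=\{\mu:\|\mu\|\ge\rho\}$ and*

$$\rho_*^2=\frac{\|\Sigma\|_F}{n}+(1-\theta)\frac{\lambda_1-\lambda_d}{\sqrt n}.$$

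*(a) A consistent oracle test exists if and only if $\rho/\rho_*\to\infty$.*

*(b) A consistent covariance-based test exists only if $\rho/\rho_*\to\infty$. If $\theta\ge1/2$, this condition is also sufficient, and Algorithm 1 is consistent when $\alpha\to0$ slowly enough.*

Applied to the labeled portion alone, for which $\theta=1$, part (b) gives the rate $\|\Sigma\|_F/n_l\asymp\|\Sigma\|_F/n$ without knowledge of $\Sigma$. Hence including the unlabeled observations multiplies the detectable squared distance by a factor of order

$$1+\frac{n_u}{\sqrt n}\cdot\frac{\lambda_1-\lambda_d}{\|\Sigma\|_F}. \tag{1}$$

## 5 Examples

We use the family $\Sigma=\operatorname{diag}(v,\dots,v,1,\dots,1)$ from the simulations of Lu and Qiao.

**Case 1: Bounded eigenvalues.** If $v$ is bounded and $d\ge n$, then (1) is bounded. The unlabeled observations do not change the rate. The same holds in every dimension when $v=1$.

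**Case 2: One spike, with signal in all coordinates.** Let $d\ge n$, $\theta=1/2$ and $\Sigma=\operatorname{diag}(\sqrt d,1,\dots,1)$. The spike carries a vanishing share of the total variance. Let $\mu=(\pm a,\dots,\pm a)'$ with $\|\mu\|^2=\frac12\sqrt{d/n}$.

Then $D(\mu)=O(1)$ and $n\sum_j\mu_j^4/\lambda_j^2\le1/4$. By Theorem 2(c), no label-blind calibration makes the index consistent. Yet by Theorem 3, a balanced set of $n'$ labeled observations, used alone, suffices whenever $n'/\sqrt n\to\infty$.

**Case 3: Few unlabeled observations.** For the same $\Sigma$, the factor (1) diverges as soon as $n_u\gg\sqrt n$. The rate can therefore deteriorate while the labeled proportion tends to one.

## 6 Conclusion

For Gaussian classes with a positive proportion of labels, the cluster index has the same worst-case rate as its labeled-only version exactly when $n_u(\lambda_1-\lambda_d)=O(\sqrt n\|\Sigma\|_F)$. Otherwise its rate is strictly worse. When the data have a dominant principal component, a non-significant SigPal result should be checked against a test on the labeled portion.

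Our results concern rates, and do not cover $\theta\to0$. For unknown $\Sigma$ and $\theta<1/2$, we have proved only the necessity in Theorem 3. We have also analyzed the global minimum of the index. Local search can behave differently in high dimensions (Lederman et al., 2026).

## Appendix. Technical proofs

We scale so that $\lambda_1=1$, take $\nu=0$, and work in the eigenbasis of $\Sigma$. Write $r=\|\Sigma\|_F\ge1$. Let $Z$ be a matrix of independent standard Gaussian entries, with columns $z_j$.

Until the end of the proof of Lemma 3, $\mathcal U,\ell,\gamma,\omega$ are as in Theorem 1 and $B=B(Z\Sigma^{1/2})$. Positive constants $c,C$ depend only on $\gamma$ unless stated otherwise.

### Preliminaries

The first lemma is a form of the comparison of Gordon (1985).

**Lemma 1.** *Let $g,\eta$ be independent standard Gaussian vectors. For any family of triples $(u,t,\psi)$, consisting of two vectors and a real number,*

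$$\mathbb E\sup\{u'Zt+\psi\}\le\mathbb E\sup\{\|t\|\,g'u+\|u\|\,\eta't+\psi\}.$$

*Proof.* The two Gaussian processes have the same mean. The variance of an increment on the right exceeds that on the left by

$$(\|u\|\|t\|-\|\tilde u\|\|\tilde t\|)^2+2(\|u\|\|\tilde u\|-u'\tilde u)(\|t\|\|\tilde t\|-t'\tilde t)\ge0 .$$

By the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3), equal means and larger increment variances give a larger expected supremum. ∎

Let $G=\max_ug'u$ and $M=\max_u\|\Sigma Z'u\|$. Both are 1-Lipschitz functions of standard Gaussian variables. Thus $\mathbb EG^2\le\omega^2+1$, and Lemma 1 gives $\mathbb EM\le\omega+r+1$.

For fixed $m\in\mathbb R^n$, the gradient of $B(Z\Sigma^{1/2}+m\mu')$ in $Z$ has norm at most $2(M+\|m\|\|\mu\|)$. By the Poincaré inequality,

$$\operatorname{sd}B(Z\Sigma^{1/2}+m\mu')\le C(r+\omega+\|m\|\|\mu\|). \tag{2}$$

For Lemmas 2 and 3, assume $\omega\ge C_0r$ with $C_0$ a large absolute constant. Let $p\le4r^2$ be the number of eigenvalues that are at least $1/2$, and let $Z_1$ consist of the first $p$ columns of $Z$. Put

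$$\delta_j=1/\lambda_j-1,\qquad\Gamma=\operatorname{diag}(\delta_1,\dots,\delta_p),\qquad h(u)=\sum_{j>p}\lambda_j(z_j'u)^2,\qquad R=2\omega .$$

Note that $\delta_1=0$. Write $u=\gamma_u\ell+u_\perp$ with $\gamma_u=\ell'u\in[\gamma,1]$. For $x,t\in\mathbb R^p$, define

$$H_x(u,t)=2u_\perp'Z_1t+2\gamma_ux't-\|t\|^2-t'\Gamma t+h(u),\qquad f(x)=\mathbb E\max H_x .$$

Maxima involving $H_x$ are over $u\in\mathcal U$ and $\|t\|\le R$, and $(\hat u,\hat t)$ denotes a measurable maximizer of $H_x$. The function $f$ is convex and $2R$-Lipschitz. It is even in each coordinate, and hence nondecreasing in each $|x_j|$.

The standard Gaussian vector $\xi=Z_1'\ell$ is independent of the processes $H_x$. Set

$$F_b=\max H_{\xi+b},\qquad \Phi(b)=\mathbb EF_b=\mathbb Ef(\xi+b).$$

With $b$ padded by zeros,

$$F_b\le B\big((Z+\ell b')\Sigma^{1/2}\big),\qquad\operatorname{Var}F_b\le CR^2,\qquad\mathbb E(B-F_0)^2\le C. \tag{3}$$

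The first inequality becomes an equality if the constraint on $t$ is removed. The second follows from $\|\nabla_ZF_b\|\le2(R+M)$. For the third, $B=F_0$ on $\{M\le R\}$, an event of probability at least $1/2$. Therefore

$$\mathbb E(B-F_0)^2\le2\operatorname{Var}(B-F_0)\le C\,\mathbb E[M^2;M>R]\le C,$$

by the Poincaré inequality and Gaussian concentration.

Finally, define

$$\chi_j=\mathbb E(\xi_j^2-1)f(\xi)=\mathbb E\,\xi_j\partial_jf(\xi)\ge0 .$$

Let $\xi^{(J)}$ be $\xi$ with the coordinates in $J$ set to zero. Convexity gives

$$\sum_{j\in J}\chi_j\ge\mathbb Ef(\xi)-\mathbb Ef(\xi^{(J)}). \tag{4}$$

**Lemma 2.** $\|\chi\|\ge cR$.

*Proof.* **Step 1: merging coordinates.** Let $S$ be an index set containing 1. Let $t^S$ be obtained from $t$ by replacing its part $t_S$ with $\|t_S\|e_1$. Then $\|t^S\|=\|t\|$.

Apply Lemma 1 to the columns in $S$, conditionally on the other columns, and use the first column as $g$. For any continuous function $\psi$, this gives

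$$
\begin{aligned}
f(x)+\mathbb E\psi(\hat t)&\le\mathbb E\max\{H_x+\psi\}\\
&\le\mathbb E\max\big\{H_x(u,t^S)+2\|u_\perp\|\eta't_S+2\gamma_ux'(t-t^S)-t_S'\Gamma t_S+\psi(t)\big\}.
\end{aligned}\tag{5}
$$

Define $f_a(x)=\mathbb E\max_{t_1\ge0}\{H_x+at_1\}$. Suppose $x_S=0$, and take $\psi(t)=(a-2\sqrt{|S|})\|t_S\|$. Since $\mathbb E(\|\eta\|-\sqrt{|S|})_+\le1$, we obtain

$$f_a(x)\ge f(x)+\big(a-2\sqrt{|S|}\big)\mathbb E\|\hat t_S\|-2R. \tag{6}$$

**Step 2: the maximizer is long.** In Steps 2 and 3, $x=\xi^{(J)}$ for an arbitrary set $J$, and expectations include $x$.

Let $\Lambda=\sum_{j>p}\lambda_j$. Choose $t=\omega e_1$, and choose $u$ to maximize $u_\perp'z_1$. This choice is independent of $h$, so

$$f(x)\ge f(0)\ge2\omega(\omega-1)-\omega^2+\Lambda .$$

Next write $h(u)=\max_t\sum_{j>p}(2t_jz_j'u-t_j^2/\lambda_j)$, with $t$ unconstrained. Apply Lemma 1 and the bound $2\|t\|G\le\frac23G^2+\frac32\|t\|^2$ to get

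$$\mathbb E\max h\le\tfrac23(\omega^2+1)+\sum_{j>p}\frac{\lambda_j}{1-3\lambda_j/2}\le\tfrac23(\omega^2+1)+\Lambda+6r^2 .$$

Also,

$$\max H_x\le2\|\hat t\|\,(2M+\|\xi\|+\|x\|)+\max h .$$

For large $C_0$, the factor in parentheses has $L^2$ norm at most $3\omega$. The three displays then give $\omega^2/4\le6\omega(\mathbb E\|\hat t\|^2)^{1/2}$. Hence $\mathbb E\|\hat t\|^2\ge2c_0R^2$ for an absolute constant $c_0\in(0,1)$.

**Step 3: it has mass near the top of the spectrum.** For $\delta>0$, let $I=\{j\le p:\delta<\delta_j\le2\delta\}$. Use (5) with $S=I\cup\{1\}$ and $\psi(t)=\delta\|t_I\|^2/2$. The terms following $H_x(u,t^S)$ are at most

$$2R|\eta_1|+4R|x_1|+2(\|\eta_I\|+\|x_I\|)\|t_I\|-\delta\|t_I\|^2/2 .$$

Maximizing over $\|t_I\|$ and taking expectations gives

$$\mathbb E\|\hat t_I\|^2\le12R/\delta+16|I|/\delta^2. \tag{7}$$

Fix $c_1\in(0,1)$ with $24c_1+64c_1^2\le c_0$. By continuity, there is $\zeta>0$ for which the weights $w_j=1/\max(\delta_j,\zeta)$, $j\le p$, satisfy $\|w\|=c_1R$. Let $T=\{j\le p:\delta_j\le\zeta\}$ and $k=|T|\ge1$. Then $\sqrt k/\zeta\le\|w\|$.

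Summing (7) over $\delta=\zeta,2\zeta,4\zeta,\dots$ gives

$$\mathbb E\|\hat t_{T^c}\|^2\le24R\|w\|+64\|w\|^2\le c_0R^2 .$$

Together with Step 2, this shows that

$$\mathbb E\|\hat t_T\|^2\ge c_0R^2. \tag{8}$$

**Step 4: rotating that mass toward $\xi$.** Let $\delta\ge\zeta$, $J=\{j\le p:\delta_j\le\delta\}$ and $K=|J|$. Then $\sqrt K/\delta\le\|w\|\le R$. We claim that for fixed $x$ with $x_J=0$,

$$\mathbb Ef(x+\xi_J)\ge f_a(x)-R,\qquad a=\frac{\gamma^2(K-1)}{4\delta R}. \tag{9}$$

This is clear if $K=1$. Otherwise, let $v$ have coordinates $\operatorname{sign}(\xi_j)/\sqrt{K-1}$ on $J\setminus\{1\}$ and zero elsewhere. Jensen's inequality and monotonicity give

$$\mathbb Ef(x+\xi_J)\ge\mathbb Ef\big(x+\tfrac12\sqrt{K-1}\,v\big).$$

Let $O$ rotate $e_1$ toward $v$ through the angle $\phi\in[0,\pi/2]$ with $\sin\phi=\gamma\sqrt{K-1}/(2\delta R)$. Replace $Z_1$ by $Z_1O'$, which has the same law, and substitute $Ot$ for $t$. Since $O$ fixes $x$, the right side becomes

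$$\mathbb E\max\big\{H_x(u,t)+\gamma_u\sqrt{K-1}\,v'Ot-[(Ot)'\Gamma Ot-t'\Gamma t]\big\}.$$

We bound this from below by restricting to $t_1\ge0$ and averaging over $v$ inside the maximum. The second term has average $\gamma_u\sqrt{K-1}\,t_1\sin\phi\ge2at_1$.

Because $\Gamma e_1=0$, the term in square brackets equals

$$2\beta\, v'\Gamma t+\beta^2v'\Gamma v,\qquad \beta=t_1\sin\phi-(1-\cos\phi)v't .$$

Its first summand has nonpositive average. Since $1-\cos\phi\le\sin\phi$ and $t_1\le R$, its second summand has average at most

$$\delta\sin^2\phi\,\Big(t_1^2+\frac{R^2}{K-1}\Big)\le at_1+\frac{\gamma^2}{4\delta}\le at_1+R .$$

This proves (9).

**Step 5: summing over scales.** Take $x=\xi^{(J)}$ with $J$ as in Step 4, and fix $\varepsilon\in(0,1)$. Let $S$ consist of the index 1 and the $\lceil\varepsilon k\rceil$ indices in $T$ with the largest $\mathbb E\hat t_j^2$. Then $|S|\le\varepsilon k+2$. By (8),

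$$\mathbb E\|\hat t_S\|\ge\mathbb E\|\hat t_S\|^2/R\ge\varepsilon c_0R .$$

Combining (4), (9) and (6) yields

$$\sum_{j\le p:\ \delta_j\le\delta}\chi_j\ge\varepsilon c_0R\big(a-2\sqrt{|S|}\big)-3R\ge\varepsilon c_0\Big(\frac{\gamma^2K}{4\delta}-2R\sqrt{\varepsilon k}\Big)-7R .$$

If $a<2\sqrt{|S|}$, the first inequality holds simply because $\chi_j\ge0$.

Integrating against $\delta^{-2}\,d\delta$ over $[\zeta,\infty)$ gives

$$w'\chi\ge\varepsilon c_0\Big(\frac{\gamma^2\|w\|^2}{8}-2R\sqrt\varepsilon\,\|w\|\Big)-\frac{7R}{\zeta}.$$

Choose $\sqrt\varepsilon=\gamma^2c_1/32$ and divide by $\|w\|=c_1R$. We get $\|\chi\|\ge cR-C/\zeta$. This proves the lemma when $\zeta R\ge C_1$, for a suitable $C_1=C_1(\gamma)$.

If $\zeta R<C_1$, then $k\le C_1^2$. For $\beta\ge0$ we have $f(x+\beta e_1)\ge f_{2\gamma\beta}(x)$. By (6) with $S=T$ and (8), there is $\beta_0=\beta_0(\gamma)$ such that

$$\mathbb Ef(\xi^{(T)}+\beta e_1)-\mathbb Ef(\xi^{(T)})\ge R\qquad\text{for }|\beta|\ge\beta_0 .$$

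The difference is nonnegative for every $\beta$. Since $f(\xi)\ge f(\xi^{(T)}+\xi_1e_1)$, inequality (4) gives

$$\sqrt k\,\|\chi\|\ge\sum_{j\in T}\chi_j\ge R\,\mathrm P(|\xi_1|\ge\beta_0).$$

This proves the lemma in the remaining case. ∎

**Lemma 3.** *(i) For every $L\ge1$ there is $b$ with $\sum_jb_j^4\le CL^4$ and $\Phi(b)\ge\Phi(0)+LR$.*

*(ii) If $\|b\|=\beta\ge1$, then*

$$\Phi(b)-\Phi(0)\ge\frac{cR\beta^2}{\beta+\sqrt p+R\delta_p}.$$

*Proof.* Let $V=\operatorname{diag}(\chi)/\|\chi\|$.

(i) Take $b\sim N(0,3V)$, independent of $\xi$. Then $\xi+b$ has the law of $(I+3V)^{1/2}\xi$. Since $\sqrt{1+3a}\ge1+a$ for $a\in[0,1]$, convexity gives

$$\mathbb E\Phi(b)-\Phi(0)\ge\sum_jV_{jj}\chi_j=\|\chi\|\ge cR .$$

Also $\operatorname{Var}\Phi(b)\le12R^2$ and $\mathbb E\sum_jb_j^4=27$. By the inequalities of Cantelli and Markov, some realization satisfies both $\Phi(b)-\Phi(0)\ge cR/2$ and $\sum_jb_j^4\le C$. Multiply it by $CL$ and use the convexity of $\Phi$.

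(ii) Write $b=\beta e$. By symmetry, $\nabla\Phi(0)=0$ and

$$\nabla^2\Phi(0)=\mathbb E[\nabla f(\xi)\xi']=\operatorname{diag}(\chi).$$

Suppose first that $e'Ve\ge1/2$. Then $a\mapsto\Phi(ae)$ has second derivative at least $cR$ at zero. Its third derivative is $\mathbb E[((e'\xi)^2-1)\,e'\nabla f(\xi+ae)]$, which is at most $3R$ in absolute value. Taylor's formula near zero, followed by convexity, gives $\Phi(b)-\Phi(0)\ge cR\beta$.

Now suppose that $e'Ve<1/2$. Put $v=V\xi$, $\Omega=ev'-ve'$ and $O=\exp(\phi\Omega)$, with $\phi>0$. Let $(\hat u,\hat t)$ maximize $H_\xi$, and condition on $\xi$. For the shift $b$, replace $Z_1$ by $Z_1O'$ and evaluate at $(\hat u,O\hat t)$. For the shift $-b$, do the same with $O$ and $O'$ exchanged. Since $\Phi$ is even, averaging gives

$$\Phi(b)-\Phi(0)\ge\mathbb E\Big[\gamma_{\hat u}\beta e'(O-O')\hat t+\gamma_{\hat u}\xi'(O+O'-2I)\hat t-\tfrac12\hat t'(O'\Gamma O+O\Gamma O'-2\Gamma)\hat t\Big].$$

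Both $O-O'-2\phi\Omega$ and $O+O'-2I$ have operator norm at most $\phi^2\|v\|^2$. The matrix in the last term has norm at most $4\phi^2\|v\|^2\delta_p$.

Moreover, $\mathbb E[2\gamma_{\hat u}\hat t\mid\xi]$ is a subgradient of $f$ at $\xi$, so it equals $\nabla f(\xi)$ almost surely. Hence

$$\mathbb E[2\gamma_{\hat u}e'\Omega\hat t]=\|\chi\|(1-e'V^2e)\ge\|\chi\|/2 .$$

Using $\mathbb E\|v\|^2=1$ and $\mathbb E\|v\|^4\le3$, we conclude that

$$\Phi(b)-\Phi(0)\ge\beta\phi\|\chi\|/2-\phi^2R\big(\beta+\sqrt{3p}+2R\delta_p\big).$$

Optimize over $\phi$ and apply Lemma 2. ∎

### Proof of Theorem 1

The upper bound is (2).

For the lower bound, view $B$ as a function of the full vector $\xi=Z'\ell\in\mathbb R^d$, with $(I-\ell\ell')Z$ fixed. Then $B-\gamma^2\xi'\Sigma\xi$ is convex, so $\mathbb E(\xi_j^2-1)B\ge2\gamma^2\lambda_j$. Bessel's inequality gives $\operatorname{Var}B\ge2\gamma^4r^2$.

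If $\omega\ge C_0r$, Bessel's inequality also gives $\operatorname{Var}F_0\ge\|\chi\|^2/2$. Then $\operatorname{sd}B\ge c\omega-C$ by Lemma 2 and (3). Since $r\ge1$, the two lower bounds together give $\operatorname{sd}B\ge c(r+\omega)$ in all cases.

From now on, $\mathcal U$ is the set defined in Section 3.1. Let $y_L$ be $y$ with its unlabeled coordinates set to zero, and let $\ell=y_L/\sqrt{n_l}$. Then

$$\ell'u=\sqrt{\theta/(1-\bar s^2)}\ge\sqrt\theta,$$

so we may take $\gamma=\sqrt{\theta_0}$.

Because $1-\bar s^2\ge\theta$,

$$g'u\le\frac{|g'y_L|+\sum_{i>n_l}|g_i|+|g'\mathbf 1|}{\sqrt{n\theta}},$$

and hence $\omega\le(\kappa+2)/\sqrt\theta$. For the other direction, choose $s_i=\operatorname{sign}(g_i)$ for $i>n_l$ and condition on $s$. This gives

$$\omega\ge\sqrt{2/\pi}\;\frac{\mathbb E(n_u-n\bar s^2)}{\sqrt n}=\sqrt{2/\pi}\,(1-1/n)\kappa .$$

Thus $1+\omega\asymp1+\kappa$, which proves the last assertion. ∎

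We may therefore replace $\kappa$ by $\omega$ in the conditions of Theorems 2 and 3.

### A sufficient condition for consistency

Let $\Psi(\mu)=\mathbb EB(Z\Sigma^{1/2}+y_L\mu')$ and $\Delta(\mu)=\Psi(\mu)-\Psi(0)$. The function $\Psi$ is even in each coordinate. Also $\Psi(\mu)-\theta n_l\|\mu\|^2$ is convex, because $(y_L'u)^2\ge\theta n_l$. Hence

$$\Delta(\mu)\ge\theta n_l\|\mu\|^2. \tag{10}$$

If $\omega\ge C_0r$, setting $\mu_j=0$ for $j>p$ and using (3) gives

$$\Delta(\mu)\ge\Phi(b)-\Phi(0)-C,\qquad b_j=\sqrt{n_l/\lambda_j}\,\mu_j\quad(j\le p). \tag{11}$$

**Lemma 4.** *Suppose that $n\|\mu\|^2\to\infty$ and $\Delta(\mu)/(r+\omega)\to\infty$, uniformly on $\mathcal M$. Then some oracle test is consistent against $\mathcal M$. If $\theta\ge1/2$, so is Algorithm 1 with $\alpha\to0$ slowly enough.*

*Proof.* The law of $B$ is unchanged by permuting the unlabeled coordinates of $y$. The average of these permuted vectors is $y_L$, so convexity gives $\mathbb E_\mu B\ge\Psi(\mu)$.

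By (10), the standard deviations in (2) with $\|m\|\le\sqrt n$ are $o(\Delta)$, uniformly on $\mathcal M$. Therefore $B\ge\Psi(0)+(1-o_P(1))\Delta$ under the alternative. By Chebyshev's inequality, the constant $Q=\Psi(0)+\frac12\inf_{\mathcal M}\Delta$ gives a consistent test.

In Algorithm 1, $OX$ has the law of $Z\Sigma^{1/2}+m\mu'$, where $m$ is independent of $Z$ and uniform on the sphere of radius $\sqrt n$ in $\mathbf 1^\perp$. Uniformly over admissible splits,

$$\frac{|m'u|}{y_L'u}=\frac{|m's|}{n_l}\le\frac{|m'y_L|+\sum_{i>n_l}|m_i|}{n_l}=\sqrt{\frac2\pi}\,\frac{n_u}{n_l}+o_P(1).$$

For $\theta\ge1/2$, this is at most $0.9$ with probability tending to one. On that event, convexity and (2) give

$$B(Z\Sigma^{1/2}+m\mu')\le\max_\pm B(Z\Sigma^{1/2}\pm0.9\,y_L\mu')\le\Psi(0)+(0.9+o_P(1))\Delta .$$

Thus $\mathrm P\{B(OX)\ge B(X)\}\to0$ uniformly on $\mathcal M$. By Markov's inequality, the type-II error is at most this probability divided by $\alpha$. ∎

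### Proof of Theorem 2

We use the standard second-moment calculation (Ingster and Suslina, 2003). Give the coordinates of a fixed vector $b$ independent random signs, and let $m\in\mathbb R^n$ be independent of these signs and of $Z$. Let $\mathcal L$ be the likelihood ratio of $Z+mb'$ with respect to $Z$. If $\tilde m$ is an independent copy of $m$, then

$$\mathbb E\mathcal L^2=\mathbb E\prod_j\cosh(b_j^2\,m'\tilde m)\le\mathbb E\exp\Big\{\tfrac12(m'\tilde m)^2\sum_jb_j^4\Big\}. \tag{12}$$

Assume $\omega/r\to\infty$, $D(\mu)=O(1)$ and, without loss of generality, $\mu\ne0$. Constants may now depend on the bound for $D$.

**Step 1: the alternative raises $B$ by $O(\omega)$.** Let $a=\Sigma^{-1/2}\mu$, $A=(1+1/\omega)\Sigma^{-1}-I$ and

$$\beta=a'A^{-1}a=\sum_j\frac{\mu_j^2}{1+1/\omega-\lambda_j}\le\frac{C\omega}{n}.$$

Under the alternative,

$$B=\max_{u\in\mathcal U,\ t\in\mathbb R^d}\big\{2u'Zt+2(y'u)a't-t'\Sigma^{-1}t\big\}.$$

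We have $2(y'u)a't\le2n\beta+(a't)^2/(2\beta)$. Hence

$$B\le C\omega+B(Z\tilde\Sigma^{1/2}),\qquad\tilde\Sigma^{-1}=\Sigma^{-1}-\frac{aa'}{2\beta}.$$

The Cauchy–Schwarz inequality gives $aa'/\beta\preceq A$, so $\tilde\Sigma^{-1}\succeq(1-\frac1{2\omega})I$. Thus the eigenvalues of $\tilde\Sigma$ satisfy $\tilde\lambda_1\le1+1/\omega$. By interlacing, $\tilde\lambda_{j+1}\le\lambda_j$. With an additional independent Gaussian column $z_0$,

$$\mathbb EB(Z\tilde\Sigma^{1/2})\le\mathbb E\max_u\Big\{(z_0'u)^2+\sum_{j=1}^d\lambda_j(z_j'u)^2\Big\}+\frac1\omega\,\mathbb E\max_u(z_0'u)^2 .$$

The last term is $O(\omega)$. In the first term, write

$$(z_0'u)^2+(z_1'u)^2=\max_{t\in\mathbb R^2}\{2u'(t_0z_0+t_1z_1)-\|t\|^2\}.$$

By Lemma 1, the expectation does not decrease when this is replaced by $(z_1'u+\|\eta\|)_+^2$, with $\eta\sim N(0,I_2)$. Expanding the square gives $\mathbb E_\mu B\le\mathbb E_0B+C\omega$.

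Since $n\|\mu\|^2=O(\omega)$, inequality (2) now shows that $B\le\mathbb E_0B+C\omega$ with probability at least $3/4$. This holds uniformly over all the alternatives listed in (a)–(c).

**Step 2: a consistent test often has a low threshold under the null.** Suppose that the test is consistent. By Step 1, for large $n$ the event

$$\mathcal E=\{Q\le\mathbb E_0B+C\omega\}$$

has probability at least $1/2$ under each listed alternative. We find a null distribution $P_*$, with covariance $\Sigma_*$, under which the rejection probability tends to zero and $P_*(\mathcal E)\ge1/8$.

In case (a), take $\Sigma_*=\Sigma$. The variable $\operatorname{tr}W$ is a weighted sum of independent chi-squared variables, which are noncentral under the alternative. Thus $Q$ is stochastically smaller under the null.

In case (b), take $\Sigma_*=\Sigma+\mu\mu'$. Let $n\tau^2$ be an independent chi-squared variable with $n-1$ degrees of freedom. With $O$ as in Algorithm 1, $\tau Oy$ is standard Gaussian on $\mathbf 1^\perp$, and rotation does not change $W$. Hence $W$ has the same law under the random alternative $\tau\mu$ as under $P_*$. Finally, $\tau\in[1/2,2]$ with probability tending to one.

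In case (c), take $\Sigma_*=\Sigma$. Since $Q$ is symmetric, we may apply (12) with $b=\Sigma^{-1/2}\mu$ and with $m$ a uniform permutation of $y$. The variable $m'\tilde m$ is twice a sum of $n/2$ signs drawn without replacement. Its moment generating function is at most that for sampling with replacement (Hoeffding, 1963), so $\mathbb Ee^{s\,m'\tilde m}\le e^{ns^2}$ for real $s$. Averaging over $s\sim N(0,\sum_jb_j^4)$ gives

$$\mathbb E\mathcal L^2\le\Big(1-2n\sum_jb_j^4\Big)^{-1/2}\le\sqrt2 .$$

The Cauchy–Schwarz inequality then yields $P_*(\mathcal E)\ge1/8$.

In all three cases, $\mathbb E_*B\ge\mathbb E_0B$ by Jensen's inequality, and $\|\Sigma_*-\Sigma\|_F\to0$. So Lemma 3 applies to $\Sigma_*$, after rescaling by a factor $1+o(1)$.

**Step 3: the null distribution exceeds that threshold too often.** Work in the eigenbasis of $\Sigma_*$. Take $b$ from Lemma 3(i) with $L$ large and fixed, and randomize its signs. Let $P^\dagger$ be the law of $(Z+\ell b')\Sigma_*^{1/2}$. By (3) and Chebyshev's inequality,

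$$P^\dagger(B>\mathbb E_0B+C\omega)\ge15/16 .$$

Apply (12) with $m$ a uniform permutation of $\ell$. Then $|m'\tilde m|\le1$ and $\mathbb E(m'\tilde m)^2=1/(n-1)$, so $\mathbb E\mathcal L^2\to1$. In all three cases $Q$ is a symmetric function of the rows. Hence $P^\dagger(\mathcal E)\ge1/8-o(1)$, and the test rejects with $P^\dagger$-probability at least $1/16-o(1)$.

On the other hand, (12) with $m=\ell$ shows that $dP^\dagger/dP_*$ is bounded in $L^2(P_*)$. The rejection probability under $P_*$ is therefore bounded away from zero. This contradiction proves (a)–(c).

**The converse.** Here $p=1$, $\delta_p=0$ and

$$D(\mu)\le n\mu_1^2+2n\|\mu\|^2/\kappa .$$

Every subsequence has a further subsequence on which one of the two terms on the right diverges. If the second diverges, then $\Delta/\omega\to\infty$ by (10). If the first diverges, the same follows from (11) and Lemma 3(ii). Since $n\|\mu\|^2\ge D(\mu)\to\infty$, Lemma 4 applies. ∎

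### Proof of Theorem 3

Let $\varrho=r+\omega(1-\lambda_d)$, so that $n\rho_*^2\asymp\varrho$ and $\varrho\ge1$. We pass to subsequences freely.

**Sufficiency.** Suppose $n\rho^2/\varrho\to\infty$. If $r+\omega=O(\varrho)$, then (10) verifies the conditions of Lemma 4.

Otherwise we may assume $(r+\omega)/\varrho\to\infty$. Then $\omega/r\to\infty$ and $\lambda_d\to1$. For large $n$ we have $p=d$ and $\sqrt p+R\delta_p\le4\varrho$. By (11) and Lemma 3(ii), with $\beta=\|b\|\ge\sqrt{n_l}\,\rho$,

$$\frac{\Delta(\mu)}{\omega}\ge\frac{c\beta^2}{\beta+4\varrho}-o(1)\to\infty$$

uniformly on $\mathcal M$. Lemma 4 applies again. This proves sufficiency in (a) and (b).

**Necessity.** Suppose $n\rho^2=O(\varrho)$ along a subsequence.

If $\varrho=O(r)$, take $\mu_j=\pm\rho\lambda_j/r$ with independent signs, so that $\|\mu\|=\rho$. By (12) with $m=y$ and $b=\Sigma^{-1/2}\mu$,

$$\mathbb E\mathcal L^2\le\exp\{n^2\rho^4/(2r^2)\}=O(1).$$

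Hence no test is consistent, even if it sees all the labels.

Otherwise we may assume $\varrho/r\to\infty$. Then $\omega/r\to\infty$ and $\varrho\sim\omega(1-\lambda_d)$. The vector $\mu=2\rho e_d$ has $D(\mu)=O(1)$, and $\tau\mu\in\mathcal M$ for $1/2\le\tau\le2$. Parts (a) and (b) of Theorem 2 complete the proof. ∎

## References

Adler, R. J. and Taylor, J. E. (2007), *Random Fields and Geometry*, Springer.

Azar, E. and Nadler, B. (2024), "Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data," arXiv:2409.03335.

Bai, Z. and Saranadasa, H. (1996), "Effect of high dimension: by an example of a two sample problem," *Statistica Sinica*, 6, 311–329.

Chakravarti, P., Balakrishnan, S. and Wasserman, L. (2019), "Gaussian mixture clustering using relative tests of fit," arXiv:1910.02566.

Chatterjee, S. (2014), *Superconcentration and Related Topics*, Springer.

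Chen, S. X. and Qin, Y.-L. (2010), "A two-sample test for high-dimensional data with applications to gene-set testing," *Annals of Statistics*, 38, 808–835.

Chen, W.-K., Handschy, M. and Lerman, G. (2018), "On the energy landscape of the mixed even $p$-spin model," *Probability Theory and Related Fields*, 171, 53–95.

Cozman, F. G., Cohen, I. and Cirelo, M. C. (2003), "Semi-supervised learning of mixture models," *Proceedings of ICML*.

Dempster, A. P. (1958), "A high dimensional two sample significance test," *Annals of Mathematical Statistics*, 29, 995–1010.

Gordon, Y. (1985), "Some inequalities for Gaussian processes and applications," *Israel Journal of Mathematics*, 50, 265–289.

Hoeffding, W. (1963), "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 58, 13–30.

Huang, H., Liu, Y., Yuan, M. and Marron, J. S. (2015), "Statistical significance of clustering using soft thresholding," *Journal of Computational and Graphical Statistics*, 24, 975–993.

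Ingster, Y. I. and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

Johnstone, I. M. (2001), "On the distribution of the largest eigenvalue in principal components analysis," *Annals of Statistics*, 29, 295–327.

Langsrud, Ø. (2005), "Rotation tests," *Statistics and Computing*, 15, 53–60.

Lederman, R. R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A. and Bendory, T. (2026), "The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it," arXiv:2602.09936.

Lee, G., Shekhar, S. and Kim, I. (2026), "A semi-supervised kernel two-sample test," arXiv:2605.01775.

Liu, Y., Hayes, D. N., Nobel, A. and Marron, J. S. (2008), "Statistical significance of clustering for high-dimension, low-sample size data," *Journal of the American Statistical Association*, 103, 1281–1293.

Lu, Q. and Qiao, X. (2015), "Significance analysis of high-dimensional, low-sample size partially labeled data," arXiv:1509.06088.

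Ţifrea, A., Yüce, G., Sanyal, A. and Yang, F. (2023), "Can semi-supervised learning use all the data effectively? A lower bound perspective," arXiv:2311.18557.

Wagstaff, K., Cardie, C., Rogers, S. and Schrödl, S. (2001), "Constrained k-means clustering with background knowledge," *Proceedings of ICML*.

Wehr, J. and Aizenman, M. (1990), "Fluctuations of extensive functions of quenched random couplings," *Journal of Statistical Physics*, 60, 287–306.
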